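\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Dimension thresholds for the repair of robust pairwise correlation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust correlations computed pair by pair need not form a positive semidefinite matrix. The matrix is therefore usually repaired before it enters the graphical lasso. We determine what the repair does to individual correlations when the dimension $p$ grows with the sample size $n$. We consider normal data and any root-$n$ consistent pairwise estimator that is asymptotically linear at independence, with a bounded, centered influence function. For the nearest correlation matrix in the elementwise $\ell_q$-norm, $2\le q<\infty$, there is a sharp threshold. If the true correlation matrix is banded, the repair is consistent for $p\ll n^{q/2}$ and shrinks every nonzero correlation for $p\gg n^{q/2}$. The limit is explicit and does not depend on $q$. We also prove that the one-step orthogonalized Gnanadesikan--Kettenring estimator with the $Q_n$-scale is inconsistent in sparse normal models when $p\gg n\gg\log p$. Finally, for independent variables and $p$ proportional to $n$, we show that eigenvalue clipping makes cross validation with at least three folds overpenalize once $p$ reaches the size of a fold. In this model, this explains a failure that \"Ollerer and Croux left open.
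\end{abstract}

\section{Introduction}

When outliers are scattered over the cells of a data matrix, it is natural to estimate each correlation from its own two columns. The price is that the resulting matrix can have negative eigenvalues. Procedures such as the graphical lasso (GLASSO) of \citet{FHT} expect a positive semidefinite input, and there are two ways to supply one.

The first is to use sample correlations of transformed data, which are positive semidefinite by construction \citep{OC,RR}. For this reason \citet{OC} leave Spearman and quadrant correlations without their consistency transformations. The second is to keep a consistent pairwise estimator and to repair the matrix. One can project it \citep{Higham}, or replace its eigenvalues by robust variances, as in the orthogonalized Gnanadesikan--Kettenring (OGK) estimator of \citet{MZ}. \citet{Tarr} use both repairs for precision matrix estimation. Projection is also used for latent correlations \citep{Yoon}.

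The guarantees known to us cover two situations. Projection in the maximum norm at most doubles the largest elementwise error \citep{ZRL}, which is the error controlled by the theory of \citet{LT}. Projection in the Frobenius norm does not increase the error averaged over all entries, and \citet{Hansen} studies this average in high dimensions. In a sparse model, however, the average says nothing about the few correlations that are not zero. There is also an unexplained observation. \citet{OC} found that the GLASSO performs poorly after projection, even on clean data. They traced this to the choice of the regularization parameter and left the reason as an open problem.

In this paper, we prove three results for normal data.
\begin{enumerate}
\item For every estimator in a general bounded-influence class and every $2\le q<\infty$, the $\ell_q$-nearest correlation matrix has the threshold $p\asymp n^{q/2}$ on banded models. Below the threshold it is consistent. Above it, each entry converges to a shrunken value, obtained by soft-thresholding the eigenvalues of the influence function. The repair then turns the estimator into a product moment of transformed data, so the second approach collapses into the first.
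\item The one-step OGK estimator based on $Q_n$ is inconsistent in sparse models when $p\gg n\gg\log p$.
\item For independent variables and $p\asymp n$, we compute the limit of the cross validation curve after eigenvalue clipping. Clipping inflates the variances more in a small test fold than in the training data, and cross validation uses the penalty to make up the difference.
\end{enumerate}

Section~\ref{sec:def} introduces the estimators and repairs. Section~\ref{sec:eig} collects properties of the influence function. The three results are proved in Sections~\ref{sec:ncm}, \ref{sec:ogk} and~\ref{sec:cv}. Section~\ref{sec:con} discusses their consequences and limits.

\section{Pairwise correlation matrices and their repair}\label{sec:def}

The data matrix $X=(x^1,\ldots,x^p)\in\R^{n\times p}$ has independent $\mathcal N(0,\Sigma)$ rows, where $\Sigma=(\sigma_{jk})$ is a nonsingular correlation matrix. Limits are taken as $n\to\infty$, with $p$ and $\Sigma$ depending on $n$. Put $N_j=\{l:\sigma_{jl}\ne0\}$. We call $\Sigma$ \emph{sparse} if $\max_j|N_j|$ is bounded, and \emph{banded} if $\sigma_{jk}=0$ whenever $|j-k|$ exceeds a fixed constant. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$.

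\subsection{Pairwise estimators}

Let $r(x,y)=r(y,x)$ be a correlation estimator, bounded uniformly in $n$. The \emph{pairwise matrix} $A$ has entries $A_{jj}=1$ and $A_{jk}=r(x^j,x^k)$. We call $r$ \emph{regular} if the following holds for samples from the standard bivariate normal distribution with correlation $\sigma$.
\begin{itemize}
\item[(R1)] For every $s\ge1$, $\E|r-\sigma|^s\le C_sn^{-s/2}$, uniformly in $\sigma$.
\item[(R2)] For $\sigma=0$, $r(x,y)=n^{-1}\sum_ih(x_i,y_i)+o_P(n^{-1/2})$, where the influence function $h$ is bounded, symmetric and centered: $\int h(x,y)\,d\Phi(y)=0$ for all $x$.
\end{itemize}
By (R1), the remainder in (R2) is $o(n^{-1/2})$ in every $L^s$.

The scale $Q_n$ of \citet{RC} is a multiple of the quantile of level $1/4+O(1/n)$ of the distances $|x_i-x_{i'}|$. It gives the estimator of \citet{GK},
\[
r_{GK}(x,y)=\tfrac14\{Q_n^2(\tilde x+\tilde y)-Q_n^2(\tilde x-\tilde y)\},\qquad \tilde x=x/Q_n(x),\quad\tilde y=y/Q_n(y).
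\]
Markov's inequality for the squared distances shows that
\begin{equation}\label{eq:Q}
Q_n^2(x)\le C\|x\|^2/n.
\end{equation}
If $\log p=o(n)$, exponential tail bounds give $Q_n(x^j)\to1$ and $\|x^j\|^2/n\to1$ in probability, uniformly in $j$. We truncate $r_{GK}$ at a large constant. By \eqref{eq:Q}, for $\log p=o(n)$ this changes no entry of $A$, with probability tending to one.

\begin{lemma}\label{lem:ex}
The following estimators are regular.
\begin{itemize}
\item[(a)] $2\sin(\frac\pi6r_{Spearman})$ and $\sin(\frac\pi2r_{Kendall})$, with $h(x,y)=\pi(2\Phi(x)-1)(2\Phi(y)-1)$.
\item[(b)] $\sin(\frac\pi2r_{Quadrant})$, with $h(x,y)=\frac\pi2\sign(x)\sign(y)$.
\item[(c)] $r_{GK}$, with $h(x,y)=c\,\{\chi(\frac{x-y}{\sqrt2})-\chi(\frac{x+y}{\sqrt2})\}$, where $\chi(x)=\Phi(x+a)-\Phi(x-a)$, $a=\sqrt2\,\Phi^{-1}(5/8)$ and $c>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Up to $O(1/n)$, both rank correlations are $U$-statistics with bounded kernels. Hoeffding's inequality gives (R1), and Hoeffding's projection gives (R2).

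(b) Replacing the sample medians by zero changes $O(\sqrt n)$ signs, in every $L^s$. This gives (R1). Under independence, the changed signs multiply independent or randomly permuted balanced signs from the other sample. The sum of products then changes by $O_P(n^{1/4})$, which gives (R2).

(c) Write $z_i=(x_i,y_i)^\top$. The kernels $1\{|v^\top(z_i-z_{i'})|\le1\}$, $v\in\R^2$, form a VC class. The largest deviation $d_n$ of their $U$-statistics from the expectations is thus $O(n^{-1/2})$ in every $L^s$, uniformly in $\sigma$. When $d_n$ is small, $Q_n(v^\top z)$ equals the standard deviation of $v^\top z_1$ times $1+O(d_n+1/n)$, for all $v$. Together with the truncation, this gives (R1).

The $U$-process equals its projection up to $o_P(n^{-1/2})$, uniformly in $v$ \citep{NP}, and the projection is asymptotically equicontinuous. For $\sigma=0$ and random $v\to v_0\neq0$, inversion therefore yields
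\[
Q_n(v^\top z)=\|v\|\Big\{1+\frac cn\sum_i\Big(\frac14-\chi\Big(\frac{v_0^\top z_i}{\|v_0\|}\Big)\Big)+o_P(n^{-1/2})\Big\}.
\]
Apply this to the two vectors $(1/Q_n(x),\pm1/Q_n(y))$, which have equal length.
\end{proof}

\subsection{Repairs}

For $2\le q<\infty$, the \emph{$\ell_q$-nearest correlation matrix} is
\begin{equation}\label{eq:Y}
Y=\argmin\Big\{\sum_{j,k}|A_{jk}-Y_{jk}|^q:\ Y\succeq0,\ Y_{11}=\cdots=Y_{pp}=1\Big\}.
\end{equation}
The case $q=2$ is the problem of \citet{Higham}. Put $\Psi_{jk}=|A_{jk}-Y_{jk}|^{q-2}(A_{jk}-Y_{jk})$. Since $I_p$ is strictly feasible, the optimality conditions provide a matrix $Z$ with
\begin{equation}\label{eq:KKT}
Z\succeq0,\qquad ZY=0,\qquad Z+\Psi\text{ diagonal}.
\end{equation}

Let $D=\diag(Q_n(x^1),\ldots,Q_n(x^p))$. \emph{Eigenvalue clipping} replaces $DAD$ by its positive part $(DAD)_+$, the nearest positive semidefinite matrix in Frobenius norm. With $r=r_{GK}$, this is the input of the estimator `GlassoNPDQn' of \citet{OC}.

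For the one-step \emph{OGK estimator}, take $r=r_{GK}$ and orthonormal eigenvectors $v_1,\ldots,v_p$ of $A$, and put
\begin{equation}\label{eq:OGK}
S^{OGK}=D\Big(\sum_is_iv_iv_i^\top\Big)D,\qquad s_i=Q_n^2(XD^{-1}v_i).
\end{equation}

Given an input $S\succeq0$ and $\rho>0$, the GLASSO is
\[
\hat\Theta_\rho=\argmin_{\Theta\succ0}\Big\{-\log\det\Theta+\tr(S\Theta)+\rho\sum_{j,k}|\Theta_{jk}|\Big\}.
\]
It is characterized by
\begin{equation}\label{eq:GL}
(\hat\Theta_\rho^{-1})_{jk}=S_{jk}+\rho\sign(\hat\Theta_\rho)_{jk},
\end{equation}
where $\sign0$ may be any number in $[-1,1]$.

\section{Eigenvalues of the influence function}\label{sec:eig}

From now on, $r$ is regular. View $h$ as an integral operator on $L^2(\Phi)$ and write
\[
h(x,y)=\sum_m\lambda_m\phi_m(x)\phi_m(y),\qquad|\lambda_1|\ge|\lambda_2|\ge\cdots,\quad\lambda_m\ne0.
\]
The orthonormal eigenfunctions $\phi_m=\lambda_m^{-1}h\phi_m$ are bounded and have mean zero. Let $\iota(x)=x$, and let $\E_\sigma$ refer to a standard normal pair $(\xi,\xi')$ with correlation $\sigma$.

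\begin{lemma}\label{lem:eig}
The largest eigenvalue of $h$ satisfies $\lambda_{\max}>1$. Moreover, there is a $\beta<1$ such that every unit eigenfunction $\phi$ with nonzero eigenvalue satisfies
\[
|\E_\sigma\phi(\xi)\phi(\xi')|\le\theta(\sigma):=\beta|\sigma|+(1-\beta)\sigma^2.
\]
In particular, $\theta(\sigma)<|\sigma|$ for $0<|\sigma|<1$.
\end{lemma}

\begin{proof}
For $\sigma=t/\sqrt n$, Le Cam's third lemma shows that $\sqrt n\,r$ has a normal limit with mean $t\langle\iota,h\iota\rangle$. By (R1), this mean stays within a constant of $t$ for all $t$. Hence $\langle\iota,h\iota\rangle=1$. Being unbounded, $\iota$ is not an eigenfunction with nonzero eigenvalue, so $\lambda_{\max}>1$.

For the same reason, the squared projections of $\iota$ on the eigenspaces with nonzero eigenvalue are all smaller than one. They are summable, so their maximum $\beta$ is smaller than one. By Mehler's formula, $\E_\sigma\phi(\xi)\phi(\xi')=\sum_{l\ge1}c_l^2\sigma^l$, where the Hermite coefficients satisfy $\sum c_l^2=1$ and $c_1^2\le\beta$.
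\end{proof}

Since $\lambda_{\max}>1$, there is a unique $\tau>0$ for which the weights $w_m=(\lambda_m-\tau)_+$ sum to one. Only finitely many of them are nonzero. Define
\begin{equation}\label{eq:kappa}
\kappa(\sigma)=\sum_mw_m\,\E_\sigma\phi_m(\xi)\phi_m(\xi'),\qquad\text{so that }|\kappa(\sigma)|\le\theta(\sigma).
\end{equation}

We approximate $A$ using the first $M$ eigenfunctions, where $M$ is large enough to include all nonzero weights. Let $\epsilon_M^2=\sum_{m>M}\lambda_m^2$ and $\gamma=p/n$. Stack the $n\times p$ matrices $U_m=(\phi_m(x_{ij})/\sqrt n)$, $m\le M$, into $U\in\R^{nM\times p}$. Its $j$th column $u_j$ depends only on $x^j$ and has bounded norm. Put
\[
\Lambda=\diag(\lambda_1,\ldots,\lambda_M)\otimes I_n,\qquad A^0=U^\top\Lambda U,\qquad\Xi=UU^\top/\gamma-I.
\]
The symbols $o$, $O$, $o_P$ and $O_P$ refer to fixed $M$. We write $o_*(1)$ for a quantity that tends to zero in probability when first $n\to\infty$ and then $M\to\infty$. If $h$ has finite rank, $M$ is simply that rank.

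\begin{lemma}\label{lem:frame}
Let $\Sigma$ be sparse and $\gamma\to\infty$.
\begin{itemize}
\item[(a)] $\|A-A^0\|_F=o_*(1)\,\gamma\sqrt n$.
\item[(b)] $\|\Xi\|\to0$ in every $L^s$.
\item[(c)] Suppose $p$ is even and $\sigma_{2j-1,2j}=\sigma$ for all $j$. Let $\Omega$ be the permutation matrix exchanging $2j-1$ and $2j$ for all $j$, and let $J=(\E_\sigma\phi_m(\xi)\phi_{m'}(\xi'))_{m,m'\le M}$. Then $\|U\Omega U^\top/\gamma-J\otimes I_n\|=o_P(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $l\notin N_j$, we have $n\E(A-A^0)_{jl}^2\to\epsilon_M^2$. The other $O(p)$ entries are bounded.

(b), (c) For a fixed unit vector $v$, Hoeffding's inequality shows that $\sqrt n\,v^\top u_j$ is sub-Gaussian, with a constant depending only on $h$ and $M$. Each of the two quadratic forms in $v$ is therefore an average of $p$ centered subexponential variables. These split into a bounded number of families of independent variables. By Bernstein's inequality and a $1/4$-net, each operator norm exceeds $t$ with probability at most $C\,9^{nM}\exp\{-cp\min(t,t^2)\}$.
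\end{proof}

\section{Nearest correlation matrices}\label{sec:ncm}

\begin{theorem}\label{thm:main}
Let $r$ be regular, let $2\le q<\infty$, and let $Y$ be given by \eqref{eq:Y}.
\begin{itemize}
\item[(a)] Suppose $p/n^{q/2}\to0$. Then $p^{-1}\sum_{j,k}\E|Y_{jk}-\sigma_{jk}|^q\to0$ for arbitrary $\Sigma$. If $\Sigma$ is banded,
\[
\max_j\sum_k\E|Y_{jk}-\sigma_{jk}|^q\to0.
\]
\item[(b)] Suppose $p/n^{q/2}\to\infty$. If $\Sigma$ is sparse, and in particular if it is banded,
\[
\max_{j,k}\E|Y_{jk}-\kappa(\sigma_{jk})|\to0.
\]
The function $\kappa$, defined in \eqref{eq:kappa}, does not depend on $q$, and $|\kappa(\sigma)|<|\sigma|$ for $0<|\sigma|<1$.
\end{itemize}
\end{theorem}

For the quadrant estimator, $\kappa(\sigma)=\frac2\pi\arcsin\sigma$, so a correlation of $1/2$ is reported as $1/3$. For the Spearman and Kendall estimators, $\kappa(\sigma)=\frac6\pi\arcsin\frac\sigma2$, and the bias is much smaller. The influence function of $r_{GK}$ has infinite rank, and the repair discards all but finitely many of its components.

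The threshold compares two costs in a row of \eqref{eq:Y}. Misfitting a true correlation costs a constant, while the noise entries together cost about $pn^{-q/2}$. Part (b) says that, once the noise dominates, fitting it leaves no freedom in the remaining entries.

\begin{proof}[Proof of part (a)]
Since $\Sigma$ is feasible, the triangle inequality gives $\sum|Y_{jk}-\sigma_{jk}|^q\le2^q\sum|A_{jk}-\sigma_{jk}|^q$. With (R1), this proves the first claim.

For the second, we localize with the cutoff $\zeta_l=(1-|l-j|/L)_+$, $L\geq1$. By \eqref{eq:KKT}, $\sum_{l,k}Z_{lk}\sigma_{lk}\zeta_l\zeta_k\ge0$ and $\sum_kZ_{lk}Y_{lk}=0$ for every $l$. On subtracting, the diagonal terms cancel, and we obtain $\sum_{l,k}\Psi_{lk}(Y_{lk}\zeta_l^2-\sigma_{lk}\zeta_l\zeta_k)\ge0$. Equivalently,
\[
\sum_{l,k}\zeta_l^2|A_{lk}-Y_{lk}|^q\le\sum_{l,k}\zeta_l^2\Psi_{lk}(A_{lk}-\sigma_{lk})+\frac12\sum_{l,k}\Psi_{lk}\sigma_{lk}(\zeta_l-\zeta_k)^2.
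\]
The last sum is $O(1/L)$, because $\Psi$ has bounded entries and $\Sigma$ is banded. Young's inequality and (R1) now give $\sum_k\E|A_{jk}-Y_{jk}|^q\le C(Lpn^{-q/2}+1/L)$. Choose $L=(n^{q/2}/p)^{1/2}$ and use (R1) once more.
\end{proof}

The proof of (b) uses two devices from elsewhere. One is the leave-one-out method, as in \citet{EK}. The other is the separation of a kernel matrix into its linear and higher Hermite parts, as in \citet{CS}.

\begin{proof}[Proof of part (b)]
Put $\omega=n^{q/2}/p\to0$ and $q'=q/(q-1)$. Note that $\gamma\to\infty$. All estimates below are uniform in the indices $j$ and $k$. For $v,w\in\R^p$, define
\[
|v|_s=\sqrt n\Big(\frac1p\sum_l|v_l|^s\Big)^{1/s},\qquad(v,w)=v^\top w/\gamma.
\]
For $p\times p$ matrices, $|V|_s^s$ and $(V,V')$ denote the averages of these quantities over the columns. The norms increase with $s$, H\"older's inequality holds, and $\|V\|_F=\gamma\sqrt n\,|V|_2$. A bounded number of bounded entries contributes $O(\omega)$ to $|v|_q^q$.

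Let $\psi(x)=n^{q/2-1}|x|^{q-2}x$ act entrywise. Uniform convexity of $|x|^q$ and the mean value theorem give, for vectors and for matrices,
\begin{align}
c_q|v-w|_q^q&\le|w|_q^q-|v|_q^q+q\,(\psi(v),v-w),\label{eq:conv}\\
|\psi(v)-\psi(w)|_{q'}&\le C_q|v-w|_q(|v|_q+|w|_q)^{q-2}.\label{eq:lip}
\end{align}
Define
\[
W=\diag(w_1,\ldots,w_M)\otimes I_n,\quad\Gamma=\Lambda-W,\quad T=U^\top WU,\quad B=U^\top\Gamma U=A^0-T.
\]
The columns of $A,Y,T,B$ are denoted by $a_j,y_j,t_j,b_j$. The matrix $T\succeq0$ does not depend on $M$. Its entry $T_{jk}$ is an average of $n$ independent bounded variables with mean $\kappa(\sigma_{jk})$, and $\kappa(1)=1$. It therefore suffices to prove $Y_{jk}-T_{jk}=o_P(1)$.

The choice of $\tau$ gives $\Gamma\preceq\tau I$ and $\Gamma W=\tau W$. Consequently,
\begin{equation}\label{eq:bt}
B\preceq\tau\gamma(1+\|\Xi\|)I_p,\qquad(b_j,t_k)=u_j^\top\Gamma(I+\Xi)Wu_k=\tau T_{jk}+O(\|\Xi\|).
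\end{equation}
Apply (R2) and the central limit theorem, with convergence of moments, to the entries outside $N_j$. With $C$ independent of $M$, this gives
\begin{equation}\label{eq:mom}
\E\big(|a_j|_q^q+|t_j|_q^q+|b_j|_q^q\big)\le C+o(1),\qquad\E|a_j-t_j-b_j|_q^q\le C\epsilon_M^q+o(1).
\end{equation}

We also record the optimality of a single column. Write $Y$ as the Gram matrix of unit vectors $g_l$. If $z^\top Yz\le1$, replace $g_j$ by $\sum_lz_lg_l$, completed to unit length in a new orthogonal direction. The new Gram matrix is feasible, so
\begin{equation}\label{eq:row}
|a_j-y_j|_q\le|a_j-Yz|_q\qquad\text{whenever }z^\top Yz\le1.
\end{equation}
Taking $z=0$ shows $|y_j|_q\le2|a_j|_q$.

\medskip
\textit{Step 1: leaving out $N_j$.} Let $Y^{(j)}$ solve \eqref{eq:Y} for the variables outside $N_j$, padded with zeros. Let $A'$, $Y'$ and $T^{(j)}$ be $A$, $Y$ and $T$ with the rows and columns in $N_j$ set to zero. Both $Y^{(j)}$ and $T^{(j)}$ are functions of $(x^l)_{l\notin N_j}$, which is independent of $x^j$.

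Filling the diagonal of $Y^{(j)}$ with ones gives a feasible matrix for the full problem, while $Y'$ is feasible for the reduced problem. By \eqref{eq:conv} and the first order condition at $Y^{(j)}$,
\[
|A'-Y^{(j)}|_q^q+c_q|Y'-Y^{(j)}|_q^q\le|A'-Y'|_q^q\le|A-Y|_q^q\le|A'-Y^{(j)}|_q^q+|A-A'|_q^q.
\]
Both $|A-A'|_q^q$ and $|Y-Y'|_q^q$ are at most $Cp^{-1}\sum_{l\in N_j}|a_l|_q^q$. The analogous bound holds for $T-T^{(j)}$. Hence
\begin{equation}\label{eq:loo}
\E\big(\sqrt n\,|Y-Y^{(j)}|_q\big)^q+\E\big(\sqrt n\,|T-T^{(j)}|_q\big)^q=O(\omega).
\end{equation}

\medskip
\textit{Step 2: only the linear part of $\psi$ matters.} Let $g=\sum_{m\le M}(\lambda_m-w_m)\phi_m\otimes\phi_m$, with $L^2$-norm $\varsigma\ge\tau$. Put $\alpha=\varsigma^{q-2}\E|\xi|^q\ge\tau^{q-2}$. We claim that
\begin{equation}\label{eq:lin}
\E|(\psi(b_j)-\alpha b_j,y_k)|+\E|(\psi(b_j)-\alpha b_j,t_k)|\to0.
\end{equation}
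The $l$th entry of $\sqrt n(\psi(b_j)-\alpha b_j)$ is $f(n^{-1/2}\sum_ig(x_{ij},x_{il}))$, where $f(x)=|x|^{q-2}x-\alpha x$. In $L^2(\mathcal N(0,\varsigma^2))$, the function $f$ is odd and orthogonal to $x$. Its Hermite expansion thus starts at degree three.

For independent, identically distributed, bounded and standardized variables $\xi_i$, Newton's identities give
\[
\mathrm{He}_d\Big(n^{-1/2}\sum_i\xi_i\Big)-d!\,n^{-d/2}\sum_{|I|=d}\prod_{i\in I}\xi_i\to0\quad\text{in }L^2;
\]
see also \citet{RV}. Given $\eta>0$, the entries with $l\notin N_j$ are therefore within $\eta+o(1)$ in $L^2$ of $\nu(x^j,x^l)$, for a kernel of the form
\[
\nu(x,y)=\sum_{d=3}^{d_0}c_d\,n^{-d/2}\sum_{|I|=d}\prod_{i\in I}g(x_i,y_i).
\]
Since $g$ is centered, different sets $I$ act on orthogonal subspaces of $L^2(\Phi^{\otimes n})$. So $\nu$ has $L^2$-norm $O(1)$ and operator norm $O(n^{-3/2})$. The iterated kernel $\nu_2(y,y')=\int\nu(x,y)\nu(x,y')\,d\Phi^{\otimes n}(x)$ then has $L^2$-norm $O(n^{-3/2})$.

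Let $v_l=\nu(x^j,x^l)/\sqrt n$ for $l\notin N_j$, and $v_l=0$ otherwise. Then
\[
\E|\psi(b_j)-\alpha b_j-v|_{q'}^{q'}\le\eta^{q'}+o(1),
\]
because the entries in $N_j$ contribute $O(\omega)$. By H\"older's inequality, and since $\eta$ is arbitrary, it is enough to prove \eqref{eq:lin} with $v$ in place of $\psi(b_j)-\alpha b_j$. As $Y\succeq0$ and $Y_{kk}=1$,
\[
(v,y_k)^2\le\frac{v^\top Yv}{\gamma^2}\le\frac{v^\top Y^{(j)}v}{\gamma^2}+\sqrt n\,|Y-Y^{(j)}|_2\,|v|_2^2.
\]
The square root of the last term tends to zero in $L^1$, by \eqref{eq:loo}. Integrating first over $x^j$,
\[
\E\,v^\top Y^{(j)}v\le\frac1n\sum_{l,l'\notin N_j}\E|\nu_2(x^l,x^{l'})|=O\Big(\frac{p^2n^{-3/2}+p}{n}\Big)=o(\gamma^2).
\]
Here the $O(p)$ dependent pairs were bounded by the Cauchy--Schwarz inequality. The same argument applies to $T$, which has bounded entries. This proves \eqref{eq:lin}.

\medskip
\textit{Step 3: the whole matrix.} Divide row and column $j$ of $T$ by $\max(1,T_{jj})^{1/2}$, for each $j$, and then raise the diagonal to one. This gives a correlation matrix $\tilde T$. Off the diagonal, $|\tilde T_{jl}-T_{jl}|\le|T_{jl}|(|T_{jj}-1|+|T_{ll}-1|)$, so $\E|\tilde T-T|_q^q\to0$. Optimality of $Y$ yields $\E|A-Y|_q^q\le\E|A-T|_q^q+o(1)$. By \eqref{eq:conv}, \eqref{eq:lip}, \eqref{eq:mom} and \eqref{eq:lin},
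\begin{align*}
c_q\E|Y-T|_q^q&\le q\,\E(\psi(A-T),Y-T)+o(1)\\
&\le q\alpha\,\E(B,Y-T)+C\epsilon_M+o(1).
\end{align*}
Since $\tr Y=p$, \eqref{eq:bt} gives $(B,Y)\le\tau(1+\|\Xi\|)$ and $\E(B,T)\to\tau$. Letting $M\to\infty$, we conclude that $\E|Y-T|_q^q\to0$.

\medskip
\textit{Step 4: a given column.} Put $z=b_j/(\tau\gamma)$. We first show
\begin{equation}\label{eq:feas}
|Yz-t_j|_q=o_P(1).
\end{equation}
With $H=Y-T$ and $H^{(j)}=Y^{(j)}-T^{(j)}$,
\[
\tau(Yz-t_j)=(H-H^{(j)})b_j/\gamma+H^{(j)}b_j/\gamma+U^\top W\Xi\Gamma u_j.
\]
The first term has norm at most $\sqrt n\,|H-H^{(j)}|_q|b_j|_{q'}$, which is $o_P(1)$ by \eqref{eq:loo}.

For the second term, let $U'$ be $U$ with the columns in $N_j$ set to zero. The $l$th entry is $\gamma^{-1}u_j^\top\Gamma U'H^{(j)}_l$, where $H_l^{(j)}$ is the $l$th column. Conditionally on $(x^l)_{l\notin N_j}$, it is sub-Gaussian with scale $O(\gamma^{-1/2}\|U'\|\,|H_l^{(j)}|_2/\sqrt n)$. The conditional expectation of $|H^{(j)}b_j/\gamma|_q^q$ is thus $O((\gamma^{-1/2}\|U'\|)^q|H^{(j)}|_q^q)$. This is $o_P(1)$ by Lemma~\ref{lem:frame} and Steps 1 and 3.

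With $\Xi'=U'U'^\top/\gamma-I$, the third term equals
\[
U^\top W\Xi'\Gamma u_j+\gamma^{-1}\sum_{l\in N_j}B_{lj}t_l.
\]
The sum has norm $O_P(1/\gamma)$. We have $\|\Xi'\|\le\|\Xi\|+O(1/\gamma)=o_P(1)$. The entries of $U^\top W\Xi'\Gamma u_j$ outside $N_j$ are conditionally sub-Gaussian with scale $O(\|\Xi'\|/\sqrt n)$, and those in $N_j$ are $O(\|\Xi'\|)$. This proves \eqref{eq:feas}.

By \eqref{eq:feas} and \eqref{eq:bt}, $z^\top Yz=(b_j,Yz)/\tau=1+o_P(1)$. Rescale $z$ by a factor $1+o_P(1)$ and use \eqref{eq:row}. This gives the first of the two bounds
\[
|a_j-y_j|_q\le|a_j-t_j|_q+o_P(1),\qquad(b_j,y_j)\le\tau\sqrt{z^\top Yz}=(b_j,t_j)+o_P(1),
\]
and the second is the Cauchy--Schwarz inequality for $Y$. Now \eqref{eq:conv}, \eqref{eq:lip}, \eqref{eq:mom} and \eqref{eq:lin} give
\[
c_q|y_j-t_j|_q^q\le q\alpha\,(b_j,y_j-t_j)+o_*(1)\le o_*(1).
\]
The left side does not depend on $M$, so $|y_j-t_j|_q=o_P(1)$.

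\medskip
\textit{Step 5: a given entry.} The norm $|\cdot|_q$ is too weak to control a single entry, but \eqref{eq:KKT} does so. It shows that $\Psi Y$ is a diagonal matrix times $Y$. Hence
\[
(\psi(a_j-y_j),y_k)=Y_{jk}\,(\psi(a_j-y_j),y_j).
\]
By Step 4, \eqref{eq:lip} and \eqref{eq:mom}, the left side is $(\psi(b_j),t_k)+o_*(1)$. By \eqref{eq:lin} and \eqref{eq:bt}, this equals $\alpha\tau T_{jk}+o_*(1)$. In the same way, the inner product on the right is $\alpha\tau+o_*(1)$. Since $\alpha\tau\ge\tau^{q-1}>0$, we obtain $Y_{jk}-T_{jk}=o_P(1)$.
\end{proof}

The bias cannot be removed by tuning the GLASSO.

\begin{corollary}\label{cor:graph}
Let $r$ be regular. There is a fixed $5\times5$ correlation matrix with the following property. Let $\Sigma$ be block diagonal with copies of this matrix, let $2\le q<\infty$, and let $p/n^{q/2}\to\infty$. With probability tending to one, the GLASSO with input $Y$ recovers the support of $\Sigma^{-1}$ for no $\rho>0$. In contrast, one fixed $\rho$ recovers it with probability tending to one for every input $S\succeq0$ with $\max_{j,k}|S_{jk}-\sigma_{jk}|=o_P(1)$.
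\end{corollary}

\begin{proof}
By Mehler's formula, $\kappa(\sigma)=\sum_{l\ge1}\pi_l\sigma^l$ for probabilities $\pi_l$. More than one of them is positive, because the $\phi_m$ are bounded. Jensen's inequality gives $d=\kappa(1/9)-\kappa(1/3)^2>0$. Take $\sigma_{12}=\sigma_{23}=1/3$, $\sigma_{13}=1/9$, $\sigma_{45}=d/7$, and no other correlations. The edges are $12$, $23$ and $45$.

Suppose the support is recovered, and put $V=\hat\Theta_\rho^{-1}$. The presence of edge $45$ and \eqref{eq:GL} force $\rho<|Y_{45}|\le d/7+o_P(1)$. The absence of edge $13$ forces $V_{13}V_{22}=V_{12}V_{23}$. Each of these four entries is within $\rho+o_P(1)$ of the corresponding $\kappa(\sigma_{jk})$. Hence $d\le6d/7+o_P(1)$, an event of vanishing probability.

For the last claim, take $\rho=d/14$. Put $V_{jj}=S_{jj}+\rho$, $V_{jk}=S_{jk}-\rho$ on the edges, $V_{13}=V_{12}V_{23}/V_{22}$ in each block, and zero elsewhere. Then $S_{13}-V_{13}\to(7\rho/9-\rho^2)/(1+\rho)\in(0,\rho)$. With probability tending to one, $V^{-1}$ satisfies \eqref{eq:GL} and has the correct support.
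\end{proof}

\section{The orthogonalized Gnanadesikan--Kettenring estimator}\label{sec:ogk}

The OGK estimator returns to the data to estimate new eigenvalues, so one might expect it to avoid the bias. However, it keeps the eigenvectors of $A$, and these already carry the shrinkage.

\begin{theorem}\label{thm:ogk}
Let $\Sigma$ be sparse, with $p$ even and $\sigma_{2j-1,2j}=\sigma$ for all $j$, where $0<|\sigma|<1$ is fixed. Suppose $p/n\to\infty$ and $\log p=o(n)$. With $\theta(\sigma)<|\sigma|$ from Lemma~\ref{lem:eig},
\[
\Big|\frac2p\sum_{j=1}^{p/2}S^{OGK}_{2j-1,2j}\Big|\le\theta(\sigma)\,\frac1p\sum_{j=1}^pS^{OGK}_{jj}+o_P(1).
\]
Thus the variances and these covariances cannot both be estimated consistently, even on average.
\end{theorem}

\begin{proof}
Let $Av_i=\mu_iv_i$ and $G=XD^{-1}/\sqrt n$. By \eqref{eq:Q}, $s_i\le C\|Gv_i\|^2$. Since $\|D-I_p\|=o_P(1)$ and $\E\|X^\top X/n\|_F^2=O(p^2/n)$,
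\[
\sum_is_i=O_P(p),\qquad\sum_is_i^2\le C\|G^\top G\|_F^2=O_P(\gamma^2n).
\]
The factors $D$ in \eqref{eq:OGK} change both sides of the claim by $o_P(1)$. With $\Omega$ from Lemma~\ref{lem:frame}, it remains to show
\begin{equation}\label{eq:ogkgoal}
\sum_is_i|v_i^\top\Omega v_i|\le\theta(\sigma)\sum_is_i+o_P(p).
\end{equation}

We first note that $\iota$ lies in the closed span of the $\phi_m$. By Lemma~\ref{lem:ex}(c), $h$ annihilates even functions. For odd $f$, the function $hf$ is a nonzero multiple of the convolution of $\chi(\cdot/\sqrt2)$ with $f\Phi'$. The Fourier transform of $\chi$ has only isolated zeros, so $hf=0$ implies $f=0$. Thus the null space of $h$ consists of the even functions, and $\iota$ is orthogonal to it.

Given $\eta>0$, choose $M_0$ and coefficients $\beta_m$ with $\|\iota-\sum_{m\le M_0}\beta_m\phi_m\|_{L^2}\le\eta$. Then
\[
\Big\|G-\sum_{m\le M_0}\beta_mU_m\Big\|_F^2\le(\eta^2+o_P(1))\,p.
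\]
Put $\varepsilon=|\lambda_{M_0}|/2$ and take $M\ge M_0$.

\medskip
\textit{Small eigenvalues.} Let $\Pi$ project on the $v_i$ with $|\mu_i|\le\varepsilon\gamma$. We have
\[
UA-\gamma\Lambda U=U(A-A^0)+\gamma\Xi\Lambda U.
\]
By Lemma~\ref{lem:frame}, this matrix has Frobenius norm $o_*(1)\gamma\sqrt p$. For $m\le M_0$, it follows that
\[
\|U_m\Pi\|_F\le\frac{\|U_m(A-\gamma\lambda_mI_p)\|_F}{\varepsilon\gamma}=o_P(\sqrt p).
\]
These eigenvectors therefore contribute at most $C\|G\Pi\|_F^2\le(C\eta^2+o_P(1))p$ to the left side of \eqref{eq:ogkgoal}.

\medskip
\textit{Large eigenvalues.} With probability tending to one, $\tilde U=(UU^\top)^{-1/2}U$ is defined. It has orthonormal rows. The matrix $\tilde A=\gamma\tilde U^\top\Lambda\tilde U$ has eigenvalues $0$ and $\gamma\lambda_m$, $m\le M$. Lemma~\ref{lem:frame} gives
\[
\|A-\tilde A\|_F=o_*(1)\gamma\sqrt n,\qquad\|\tilde U\Omega\tilde U^\top-J\otimes I_n\|=o_P(1).
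\]
By Lemma~\ref{lem:eig}, the principal submatrix of $J$ belonging to any one eigenvalue of $h$ has norm at most $\theta(\sigma)$. Hence $|w^\top\Omega w|\le(\theta(\sigma)+o_P(1))\|w\|^2$, uniformly over eigenvectors $w$ of $\tilde A$ with nonzero eigenvalue.

The $\lambda_m$ accumulate only at zero. So there is a $d\in(0,\varepsilon/2)$, independent of $M$, such that each $x$ with $|x|>\varepsilon$ is within $d$ of at most one distinct eigenvalue of $h$. For $|\mu_i|>\varepsilon\gamma$, write $v_i=w+w'$. Here $w$ is the projection of $v_i$ on the eigenspace of $\tilde A$ whose eigenvalue is within $d\gamma$ of $\mu_i$, and $w=0$ if there is none. Then $\|w'\|\le\|(\tilde A-A)v_i\|/(d\gamma)$ and
\[
|v_i^\top\Omega v_i|\le\theta(\sigma)+o_P(1)+3\|w'\|.
\]
By the Cauchy--Schwarz inequality, these eigenvectors contribute at most
\[
(\theta(\sigma)+o_P(1))\sum_is_i+\frac3{d\gamma}\Big(\sum_is_i^2\Big)^{1/2}\|A-\tilde A\|_F=\theta(\sigma)\sum_is_i+o_*(1)\,p.
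\]
Letting $M\to\infty$ and then $\eta\to0$ proves \eqref{eq:ogkgoal}.
\end{proof}

\section{Selection of the regularization parameter $\rho$}\label{sec:cv}

We now turn to the question of \citet{OC}, in their `diagonal' sampling scheme $\Sigma=I_p$. In this section, $\gamma\in(0,\infty)$ denotes the limit of $p/n$, and the input of the GLASSO is $S=(DAD)_+$.

Split the rows into a fixed number $K$ of folds of nearly equal size. Let $S^{(k)}$ be the same estimator, clipping included, computed on fold $k$. Let $\hat\Theta^{(-k)}_\rho$ be the GLASSO computed from the other folds. The criterion and the Kullback--Leibler loss are
\begin{align*}
CV(\rho)&=\frac1K\sum_{k=1}^K\big\{-\log\det\hat\Theta_\rho^{(-k)}+\tr(S^{(k)}\hat\Theta_\rho^{(-k)})\big\},\\
KL(\rho)&=\tr\hat\Theta_\rho-\log\det\hat\Theta_\rho-p.
\end{align*}

We use the following facts from free probability \citep{NS}. Free cumulants add under free sums. The Marchenko--Pastur law with ratio $\gamma$ has free cumulants $\gamma^{l-1}$, $l\ge1$, and its support contains zero if $\gamma\ge1$. Independent Wishart matrices are asymptotically free.

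Let $\mu_\gamma^M$ be the law of $1+\sum_{m\le M}\lambda_m(\mathsf w_m-1)$, for free Marchenko--Pastur variables $\mathsf w_m$. Its $l$th free cumulant is bounded by $C^l$, uniformly in $M$, so the supports are uniformly bounded. As $M\to\infty$, these laws converge to the law $\mu_\gamma$ with mean one and free cumulants $\gamma^{l-1}\sum_m\lambda_m^l$, $l\ge2$. For $h$ of rank one, $\mu_\gamma$ is an affine image of the Marchenko--Pastur law, as found for rank correlations and related $U$-statistics by \citet{BZ}, \citet{BLR} and \citet{BE}. Define the \emph{inflation}
\[
\delta(\gamma)=\int\max(-x,0)\,d\mu_\gamma(x).
\]

\begin{lemma}\label{lem:clip}
Let $r$ be regular, $\Sigma=I_p$ and $p/n\to\gamma$. Then $\|S\|_F^2=O_P(p)$. For each $\eta>0$, only $o_P(p)$ entries of $S-(1+\delta(\gamma))I_p$ exceed $\eta$ in absolute value.
\end{lemma}

\begin{proof}
Put $A^1=A^0+(1-\sum_{m\le M}\lambda_m)I_p$. By (R1) and (R2), $\|A\|_F^2=O_P(p)$ and $\|DAD-A^1\|_F=o_*(1)\sqrt p$. Taking the positive part is a contraction in Frobenius norm. This gives the first claim and $\|S-A^1_+\|_F=o_*(1)\sqrt p$.

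For a polynomial $f$ and $s_f=\int f\,d\mu_\gamma^M$, we claim
\begin{equation}\label{eq:four}
\frac1p\sum_{j,k}\E\big(f(A^1)-s_fI_p\big)_{jk}^4\to0.
\end{equation}
Expand the left side into products of entries of $A^0$. A product of $e$ entries has weight $p^{-1}n^{-e}$ and contains $2e$ factors $\phi_m(x_{ij})$. The cells $(i,j)$ involved are the edges of a connected bipartite graph. The expectation vanishes unless every cell occurs at least twice, so there are at most $e+1$ distinct row and column indices. Patterns with fewer indices contribute $O(1/p)$. In the others, every cell occurs exactly twice, and only the covariances of the $\phi_m$ matter.

We may thus replace the $\phi_m(x_{ij})$ by independent standard normal variables. Then $p^{-1}\tr f(A^1)\to s_f$ in $L^4$. Moreover, $f(A^1)$ is orthogonally invariant, so each entry of $f(A^1)-p^{-1}\tr f(A^1)\,I_p$ has fourth moment $O(p^{-2})$. This proves \eqref{eq:four}.

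In particular, the empirical spectral moments of $A^1$ converge in probability to those of $\mu_\gamma^M$. Hence $p^{-1}\|A^1_+-f(A^1)\|_F^2\to\int(x_+-f)^2\,d\mu_\gamma^M$. Choose $M$ large and $f$ close to $x_+$ on the supports. Then $s_f$ is within $\eta/3$ of $\int x_+\,d\mu_\gamma=1+\delta(\gamma)$, and the number of entries in question is at most
\[
(3/\eta)^2\|S-f(A^1)\|_F^2+(3/\eta)^4\sum_{j,k}\big(f(A^1)-s_fI_p\big)_{jk}^4.
\]
For large $n$, this is an arbitrarily small multiple of $p$, with probability arbitrarily close to one.
\end{proof}

\begin{theorem}\label{thm:cv}
Let $r$ be regular, $\Sigma=I_p$, $p/n\to\gamma\in(0,\infty)$ and $K\ge3$. Put $\delta_{test}=\delta(K\gamma)$ and $\delta_{train}=\delta(K\gamma/(K-1))$. For each fixed $\rho>0$, in probability,
\begin{align}
KL(\rho)/p&\to\log(1+\delta(\gamma)+\rho)+\frac1{1+\delta(\gamma)+\rho}-1,\label{eq:KL}\\
CV(\rho)/p&\to\log(1+\delta_{train}+\rho)+\frac{1+\delta_{test}}{1+\delta_{train}+\rho}.\label{eq:CV}
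\end{align}
The limit \eqref{eq:KL} is strictly increasing in $\rho$. If $K\gamma\ge1$, the limit \eqref{eq:CV} is strictly decreasing up to its minimizer
\[
\rho^*=\delta_{test}-\delta_{train}>0.
\]
If the test matrices are left unclipped, \eqref{eq:CV} holds with $\delta_{test}$ replaced by zero, and the limit is strictly increasing.
\end{theorem}

\begin{proof}
Fix $\eta<\min(\rho,1)$. Let $\mathcal B$ contain both indices of every exceptional entry in Lemma~\ref{lem:clip}, so $|\mathcal B|=o_P(p)$. By \eqref{eq:GL}, each $j\notin\mathcal B$ is isolated in $\hat\Theta_\rho$ \citep[see][]{WFS}. Its diagonal entry is $(1+\delta(\gamma)+\rho)^{-1}+O(\eta)$.

For the remaining block $\Theta_{\mathcal B}$, \eqref{eq:GL} gives
\[
\tr(S_{\mathcal B}\Theta_{\mathcal B})+\rho\sum_{j,k\in\mathcal B}|\Theta_{jk}|=|\mathcal B|,\qquad\text{so}\qquad\sum_{j,k\in\mathcal B}|\Theta_{jk}|\le|\mathcal B|/\rho.
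\]
By Hadamard's inequality and the inequality of arithmetic and geometric means,
\[
-\sum_{j\in\mathcal B}(S_{jj}+\rho)\le\log\det\Theta_{\mathcal B}\le|\mathcal B|\log(1/\rho).
\]
Both bounds are $o_P(p)$, since $\sum_{j\in\mathcal B}S_{jj}\le|\mathcal B|^{1/2}\|S\|_F$. Letting $\eta\to0$ proves \eqref{eq:KL}.

The same description holds for each training fit, with $\delta_{train}$ in place of $\delta(\gamma)$. Its exceptional block contributes at most $\sum_{j,l\in\mathcal B}S^{(k)}_{jj}|\Theta_{jl}|$ in absolute value to $\tr(S^{(k)}\hat\Theta_\rho^{(-k)})$. The test columns are exchangeable and independent of the training data. Given the training data and $\tr S^{(k)}$, this bound thus has expectation at most $p^{-1}\tr(S^{(k)})|\mathcal B|/\rho=o_P(p)$. By Lemma~\ref{lem:clip}, $p^{-1}\sum_{j\notin\mathcal B}S^{(k)}_{jj}\to1+\delta_{test}$. This proves \eqref{eq:CV}. An unclipped test matrix has uniformly bounded entries with probability tending to one, and its diagonal tends uniformly to one. This gives the last claim.

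The monotonicity statements follow by differentiation, once we show $\delta_{test}>\delta_{train}$ for $K\gamma\ge1$. Work in a von Neumann algebra with a faithful tracial state $\varphi$. A variable $\mathsf a$ with law $\mu_{K\gamma}$ can be written as the free sum of $\mathsf a'=1-\lambda_{\max}+\lambda_{\max}\mathsf w$ and a centered variable. Since $\lambda_{\max}>1$ and zero lies in the spectrum of $\mathsf w$, the negative spectral projection $P'$ of $\mathsf a'$ is nonzero. By freeness,
\[
\delta_{test}\ge-\varphi(P'\mathsf a)=-\varphi(P'\mathsf a')>0.
\]
A comparison of cumulants shows that the average of $K-1$ free copies $\mathsf a_i$ of $\mathsf a$ has law $\mu_{K\gamma/(K-1)}$. Let $P$ be the negative spectral projection of this average, and let $\mathsf a_i^\pm$ be the positive and negative parts. Then
\[
\delta_{test}-\delta_{train}=\frac1{K-1}\sum_{i=1}^{K-1}\big\{\varphi(P\mathsf a_i^+)+\varphi((1-P)\mathsf a_i^-)\big\}\ge0.
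\]
Equality would give $P\mathsf a_2^+=0$ and $\mathsf a_1^-=\mathsf a_1^-P$, and hence $\mathsf a_1^-\mathsf a_2^+=0$. But freeness gives $\varphi(\mathsf a_1^-\mathsf a_2^+)=\delta_{test}(1+\delta_{test})>0$.
\end{proof}

For $K\gamma\ge1$ and a fixed finite grid, cross validation thus asymptotically selects a grid point adjacent to $\rho^*$, although the smallest grid point has the lowest loss. A positive semidefinite input that converges uniformly to $I_p$ gives the same limits with $\delta=0$, and the conflict disappears. The simulations of \citet{OC} have $Kp/n=3$ and $Kp/n=10$, both in the range $K\gamma\ge1$. The theorem agrees with their findings that the problem occurs for clean data, and that it largely vanishes when $\rho$ is taken from an estimator that needs no repair.

\section{Conclusions}\label{sec:con}

In high dimensions, making a pairwise matrix positive semidefinite changes what it estimates. Take a banded normal model with $p=n^a$, $a>1$, and any regular estimator. The $\ell_q$-repair is consistent if $q>2a$. It converges to the shrunken limit $\kappa$ if $2\le q<2a$. Choosing another regular estimator changes the size of this bias but cannot remove it. Orthogonalization with $Q_n$ fails as well once $p\gg n$.

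Two recommendations follow. If a correlation matrix is required, the exponent of the norm should exceed $2\log p/\log n$. For example, the smooth $\ell_4$-problem is consistent in the sense of Theorem~\ref{thm:main}(a) when $p\ll n^2$. In cross validation, the test matrix enters only through a trace and should not be clipped.

The results are asymptotic and concern clean data, and we have not measured the effects in finite samples. Theorem~\ref{thm:main} leaves open the boundary $p\asymp n^{q/2}$ and the range $q<2$. Its part (b) assumes that $\Sigma$ itself is sparse. Theorem~\ref{thm:ogk} does not cover iterated or reweighted versions of OGK. Theorem~\ref{thm:cv} treats independent variables and fixed penalties. It does not cover the data-dependent grid or the BIC criterion that \citet{OC} also use.

\end{document}
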